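# Exact Filters in Invertible, Ergodic Action Models with Noisy Boolean Sensors: A Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

An exact stochastic filter is compact if it carries its posterior forward with far fewer numbers than the system has states. Independence between parts of a system is the familiar source of compactness. This paper finds all the others, for finite models whose transition matrices are invertible, in which some action sequence is ergodic, and whose sensors report Boolean formulae with noise. Started from equilibrium, every such model splits into independent blocks of three kinds. A *tabular* block needs as many parameters as its minimal linear representation, less at most two. *Determinantal* and *Pfaffian* blocks have Kalman-like filters that can be exponentially smaller. We derive the exact dimension of the filter and a matching lower bound for rationally decoded statistics. For STRIPS domains with failing actions, mutually reachable states and a noisy sensor on every fluent, all blocks are tabular, so independence is the only source of compactness.

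## 1 Introduction

An agent that acts under uncertainty must update its belief after every action and observation. In a domain with $n$ fluents, the belief is a table with up to $2^n$ entries. Logical filtering often avoids a comparable blow-up: for several classes of deterministic actions, the set of possible states keeps a short description forever (Amir & Russell 2003).

No comparable theory exists for probabilistic actions. Hajishirzi & Amir (2007) point out that such actions correlate the fluents. They therefore sample the actions' outcomes and filter exactly only along deterministic sequences. Correlation alone does not force this retreat, however. The Kalman filter tracks fully correlated variables with quadratically many numbers. The underlying question is which action models have a small exact filter of *any* form.

In this paper we answer that question under three assumptions: the transition matrices are invertible, some action sequence is ergodic, and the sensors are noisy and Boolean (Section 2). Actions may be nonlocal, and fluents may be hidden from all sensors.

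The answer is a short list (Section 3). From equilibrium, the filter factors into independent blocks. Each block is an essentially incompressible table, a vector of minors of a small matrix, or a vector of Pfaffians of a small matrix. The last two kinds obey a linear prediction step and a rank-two correction step. As a consequence, whenever some filter with $q$ rationally decoded statistics exists, one with $O(q^4)$ arithmetic operations per step exists too.

The list becomes concrete when the sensors distinguish all states and the actions come from rate matrices (Section 4). Every non-tabular block is then one-dimensional: its transitions toggle neighboring sites on a ring. STRIPS actions with failures never produce such a block. Under our assumptions, then, compact logical filtering for STRIPS has no exact stochastic counterpart beyond independence.

The proof studies the algebraic group generated by actions and sensor readings. Ergodicity confines the reachable beliefs to the smallest orbit of this group. A Boolean sensor contributes an operator with only two eigenvalues, and very few groups contain one.

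The classification of finite-dimensional filters by Lie theory was proposed for diffusions by Brockett (1981) and Mitter (1979). Beneš (1981) found nonlinear examples, and Yau (2003) describes the classification in the maximal-rank case. Criteria for discrete time appear in (Lévine & Pignié 1986). We know of no earlier classification for finite-state models. In AI, Boyen & Koller (1998) approximate beliefs by products, Pfeffer (2001) studies exact propagation of marginals, and predictive state representations (Littman, Sutton, & Singh 2001) give the minimal *linear* filter. Our theorem measures what nonlinearity adds to the last of these.

Several ingredients are known. The use of a contracting matrix to locate the smallest orbit is standard for random matrix products (Goldsheid & Margulis 1989). The list in Lemma 3.3 comes from Hodge theory (Deligne 1979; Serre 1979), and we include its derivation. The determinantal and Pfaffian calculus is that of free fermions (Valiant 2002; Terhal & DiVincenzo 2002; Bravyi 2005). It has been applied to stochastic dynamics (Karlin & McGregor 1959; Felderhof 1971) and to decoding (Bravyi, Suchara, & Vargo 2014). The closest classifications concern unitary circuits on qubits (Brod & Childs 2014; Wiersema *et al.* 2024), where paths and cycles are also exceptional. Our contribution is the proof that these structures exhaust the compact exact filters of the models above.

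## 2 Probabilistic Action Models

We use the transition model of (Hajishirzi & Amir 2007) in matrix form, and add sensor noise. Beliefs are row vectors, operators act on the right, and $\mathbf 1$ is the all-ones column.

**Definition 2.1** *A model consists of the following.*

- *A finite set $\Omega$ of states.*
- *A stochastic matrix $P_a$ for each action $a$. The entry $P_a[x,x']$ is the total probability of the deterministic outcomes of $a$ that take $x$ to $x'$.*
- *Boolean features $f_1,\dots,f_n:\Omega\to\{0,1\}$, such as fluents or formulae. We write $F_i=\mathrm{diag}(f_i)$.*
- *For each feature, a set of possible sensor readings. A reading with likelihood ratio $\theta\in(0,\infty)$ multiplies the belief by $D_i(\theta)=I+(\theta-1)F_i$.*

A *history* is a finite product $g$ of action matrices and reading matrices. It takes a prior $\mu$ to the posterior $\mu g/(\mu g\mathbf 1)$. We call a model *regular* if it satisfies three conditions.

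- **(Invertible)** Every $P_a$ is invertible.
- **(Ergodic)** Some product $P_*$ of action matrices has $P_*^t\to\mathbf 1\pi$ as $t\to\infty$, for a distribution $\pi$. We call $\pi$ the equilibrium.
- **(Noisy)** Every feature has a reading with $\theta\notin\{0,1,\infty\}$.

Invertibility holds, for example, if an action applies a deterministic map with probability $p\notin\{1/2,1\}$ and otherwise does nothing. Ergodicity holds if every action can leave every state unchanged and the states are mutually reachable.

A filter need not distinguish beliefs that predict the same future readings under all actions. Let
$$K=\{v\in\mathbb C^\Omega: vg\mathbf 1=0\text{ for every history }g\}.$$
The *predictive state* of a belief is its class modulo $K$. If the features distinguish all states, then $K=0$ and the predictive state is the belief itself.

Let $M$ be the span of the classes of the vectors $\pi g$. Histories act invertibly on $M$, and $\ell(v)=v\mathbf 1$ is well defined on it. The number $N=\dim M$ is the size of the minimal linear filter. The definition of $K$ gives a property that we use twice:

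$(*)$ *The only subspace of $\ker\ell\subseteq M$ that is invariant under all histories is $0$.*

**Definition 2.2** *The filter dimension $d$ is the dimension of the Zariski closure of the predictive states reachable from $\pi$.*

Theorem 3.6 shows that $d$ bounds the number of statistics in an exact filter from below.

**Example 2.3 (lamps and tokens)** *Both domains have $m\ge5$ cells in a row, with a noisy sensor on each cell. In* lamps*, an even number of cells are lit, and an action toggles two adjacent cells with probability $0.3$. In* tokens*, $k$ cells are occupied, and an action moves a token to an adjacent empty cell with probability $0.3$.*

Both domains correlate all their fluents. Section 4 shows that $d=m(m-1)/2$ for *lamps*, whereas $d\ge\binom mk-2$ for *tokens*.

## 3 Classifying Exact Filters

In this section we show that $M$ is a tensor product of spaces $M_j$, called *blocks*. Every reachable predictive state is a product $u_1\otimes\cdots\otimes u_r$, where $u_j$ lies in one of the cones $C_j$ of Figure 1. Section 3.1 finds the factorization, and Section 3.2 identifies the blocks and their updates.

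| Kind | Coordinates of $M_j$ | Cone $C_j$ | $d_j=\dim C_j-1$ |
|---|---|---|---|
| Tabular | any number $N_j\ge2$ | all vectors, or the zeros of one nondegenerate quadratic form | $N_j-1$ or $N_j-2$ |
| Determinantal | $k$-subsets of $m\ge5$ sites, $2\le k\le m-2$ | vectors of maximal minors of $k\times m$ matrices | $k(m-k)$ |
| Pfaffian | even subsets of $m\ge5$ sites | closure of the multiples of vectors of principal Pfaffians of skew $m\times m$ matrices | $m(m-1)/2$ |

*Figure 1: The three kinds of blocks. Matrix entries may be complex.*

The last two kinds share a notation. Take the space with one basis vector for each subset $x$ of the $m$ sites, and let $x_s\in\{0,1\}$ indicate whether $s\in x$. The operator $c_s$ removes site $s$, and $c_s^\dagger$ adds it. Each gives zero when this is impossible, and otherwise carries the sign $(-1)^{x_1+\dots+x_{s-1}}$.

Let $W$ be the span of these $2m$ operators. Anticommutators of elements of $W$ are scalars and define a nondegenerate form. Operators at different sites anticommute. A *bilinear* is a linear combination of products of two elements of $W$. For instance, $c_sc_s^\dagger$ is multiplication by $x_s$. Every nonzero vector of a determinantal or Pfaffian cone is *pure*, meaning that an $m$-dimensional subspace of $W$ annihilates it (Chevalley 1954).

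We use four classical facts, all over $\mathbb C$.

- **(F1)** A Lie algebra of operators that contains the scalars and acts irreducibly on $M$ equals $\mathbb CI\oplus\mathfrak s_1\oplus\dots\oplus\mathfrak s_r$ with each $\mathfrak s_j$ simple. Moreover $M=\bigotimes M_j$, where $M_j$ is a nontrivial irreducible $\mathfrak s_j$-module (Humphreys 1972; Fulton & Harris 1991).
- **(F2)** A connected algebraic group that acts irreducibly has exactly one closed orbit on the lines of $M$, namely the orbit of a highest weight line (Fulton & Harris 1991, §23.3).
- **(F3)** A nontrivial irreducible module of a simple algebra is *minuscule* if all its weights pair with all coroots in $\{0,\pm1\}$. The minuscule modules are the exterior powers for $\mathfrak{sl}_m$, the standard modules for $\mathfrak{sp}_{2m}$ and $\mathfrak{so}_{2m}$, the spin module for $\mathfrak{so}_{2m-1}$, the half-spin modules for $\mathfrak{so}_{2m}$, the 27-dimensional modules for $E_6$, and the 56-dimensional module for $E_7$ (Bourbaki 2005, VIII.7.3).
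- **(F4)** The Lie algebra of the linear maps preserving a determinantal or Pfaffian cone consists of the bilinears that preserve the block, restricted to it (Demazure 1977).

### 3.1 Factoring the Predictive State

Fix a regular model. Let $H$ be the Zariski closure, in $GL(M)$, of the nonzero scalar multiples of histories. It is a group: for $g\in H$, the chain of closed sets $gH\supseteq g^2H\supseteq\cdots$ stabilizes, so $gH=H$. Let $H^0$ be its identity component and $\mathfrak h$ its Lie algebra.

Since $F_i^2=F_i$, we have $D_i(\theta)^t=D_i(\theta^t)$. A noisy reading thus supplies infinitely many points of the line $\{D_i(\theta)\}$. Hence $D_i(\theta)\in H^0$ for all $\theta\ne0$, and $F_i\in\mathfrak h$. Also, some power $Q$ of $P_*$ lies in $H^0$, and
$$vQ^t\to\ell(v)\,\pi\qquad\text{for all }v\in M. \tag{1}$$

**Lemma 3.1** *$H^0$ acts irreducibly on $M$.*

PROOF Let $M'$ be the largest $H^0$-invariant subspace of $\ker\ell$. Readings preserve it, because they lie in $H^0$. Actions preserve it, because they normalize $H^0$ and preserve $\ell$. By $(*)$, $M'=0$.

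Every nonzero $H^0$-invariant subspace therefore contains a vector $v$ with $\ell(v)\ne0$. By (1), it contains $\pi$. So there is exactly one minimal such subspace. The group $H$ permutes the minimal subspaces and must fix this one. A subspace that contains $\pi$ and is invariant under histories is all of $M$. ■

Now (F1) gives $M=\bigotimes_jM_j$. Let $C\subseteq M$ and $C_j\subseteq M_j$ be the cones over the closed orbits of (F2). A highest weight vector of $M$ is a product of highest weight vectors, so $C=\{\bigotimes_ju_j:u_j\in C_j\}$.

**Lemma 3.2** *The factorization has the following properties.*

1. *The Zariski closure of the predictive states reachable from $\pi$ is $C\cap\{\ell=1\}$. Moreover $\ell=\bigotimes_j\ell_j$, where $\ell_j$ lies in the corresponding cone of the dual of $M_j$.*
2. *Each action permutes the blocks by some $\sigma$, and is a tensor product of invertible maps $g_j:M_j\to M_{\sigma(j)}$. These take $C_j$ onto $C_{\sigma(j)}$ and satisfy $\ell_{\sigma(j)}(ug_j)=\ell_j(u)$.*
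3. *Each $F_i$ is a scalar or acts on a single block.*
4. *Each $\mathfrak s_j$ contains a diagonalizable element with exactly two eigenvalues on $M_j$, and they differ by $1$.*

PROOF (1) The closed orbit is unique, so $H$ preserves $C$. The cone $C$ spans $M$, so it contains some $v$ with $\ell(v)\neq0$. It is closed, so Equation (1) gives $\pi\in C$. All reachable states therefore lie in $C$. Their scalar multiples are dense in $\pi H=C\setminus\{0\}$, which proves the first claim.

For the second claim, take $\lambda$ in the cone of the dual with $\lambda(\pi)\ne0$. By Equation (1), the functionals $v\mapsto\lambda(vQ^t)$ converge to $\lambda(\pi)\ell$. So $\ell$ lies in that cone, whose elements are products.

(2) Conjugation by $P_a$ permutes the simple ideals $\mathfrak s_j$. It therefore permutes the associative algebras $\mathrm{End}(M_j)$ that they generate. Each isomorphism $\mathrm{End}(M_j)\to\mathrm{End}(M_{\sigma(j)})$ is induced by a linear map $g_j$. Then $P_a$ and $\bigotimes g_j$ induce the same conjugation, so they are proportional. Since $P_a$ preserves $C$, the $g_j$ preserve the cones. Since it preserves $\ell$, they can be scaled as stated.

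(3) Write $F_i=\gamma I+\sum_jy_j$ with $y_j\in\mathfrak s_j$. The operator $F_i$ is diagonalizable, so each $y_j$ is diagonalizable by the uniqueness of the Jordan decomposition. A nonzero $y_j$ is traceless and so has at least two eigenvalues. The eigenvalues of $F_i$ are all sums of $\gamma$ and one eigenvalue of each $y_j$. Two nonzero terms would give at least three values, but $F_i$ has at most two. So at most one $y_j$ is nonzero, and its two eigenvalues differ by $1$.

(4) Call a block *sensed* if a nonscalar $F_i$ acts on it. Let $J$ be the set of blocks whose orbit under the actions' permutations contains no sensed block. Consider the span of the products $\bigotimes u_j$ in which $\ell_j(u_j)=0$ for some $j\in J$. It lies in $\ker\ell$. By (2) and (3), it is invariant under histories. If $J\ne\emptyset$ it is nonzero, because $\dim M_j\ge2$, and this contradicts $(*)$. So every $\mathfrak s_j$ contains a conjugate of one of the nonzero elements found in (3). ■

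### 3.2 Identifying and Updating the Blocks

The next lemma is where Boolean sensors restrict the possibilities.

**Lemma 3.3** *Every block is of a kind listed in Figure 1. In a determinantal or Pfaffian block, $\mathfrak s_j$ consists of bilinears, and the basis can be chosen so that every nonscalar feature acting on the block is $x_s$ or $1-x_s$ for some site $s$.*

PROOF Take $y\in\mathfrak s_j$ as in Lemma 3.2(4), and a Cartan subalgebra that contains it.

*The module is minuscule.* Otherwise some root $\alpha$ has a string of three weights $\lambda,\lambda+\alpha,\lambda+2\alpha$. By Weyl symmetry, so does every root of the same length. Those roots span the dual of the Cartan subalgebra, so one of them is nonzero on $y$. Its string gives three eigenvalues of $y$, a contradiction.

*The element $y$ is a fundamental coweight.* Each value $\alpha(y)$ is a difference of eigenvalues of $y$, so it lies in $\{0,\pm1\}$. Choose the positive roots so that they are nonnegative on $y$. The highest root has value at most $1$ and involves every simple root. So exactly one simple root is nonzero on $y$, and it has coefficient $1$ in the highest root.

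We now go through (F3).

- For $E_6$, such a coweight has eigenspaces of dimensions $1,16,10$. For $E_7$, the dimensions are $1,27,27,1$. Neither case can occur.
- For the standard modules of $\mathfrak{sl}$ and $\mathfrak{sp}$, and for the dual of the former, the cone is the whole space. For the standard module of $\mathfrak{so}_{2m}$ it is a quadric. These blocks are tabular. The low-rank isomorphisms and triality put $\Lambda^2\mathbb C^4$ and the spin and half-spin modules of dimension at most $8$ in this class too.
- For $\Lambda^k\mathbb C^m$ with $m\ge5$ and $2\le k\le m-2$, the cone is determinantal. Up to a constant, $y$ counts the elements of $x$ in a fixed set of $b$ sites. It has $1+\min(k,m-k,b,m-b)$ eigenvalues, so $b\in\{1,m-1\}$. Thus $y=\pm x_s+\text{const}$.
- For a half-spin module of $\mathfrak{so}_{2m}$ with $m\ge5$, the cone is Pfaffian. There are three candidate coweights. Two of them are affine functions of the size of a subset of fixed parity, and take at least three values. The third gives $y=\pm x_s+\text{const}$.
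- The spin module of $\mathfrak{so}_{2m-1}$ with $m\ge5$ is the restriction of a half-spin module of $\mathfrak{so}_{2m}$, and it has the same cone (Chevalley 1954). Its only candidate coweight gives $y=\pm x_s+\text{const}$.

In the last three cases the algebra acts by bilinears. The features of a block commute and are diagonalizable, so their components in $\mathfrak s_j$ lie in one Cartan subalgebra. The argument above applies to each component. Since a nonscalar feature has eigenvalues $0$ and $1$, it equals $x_s$ or $1-x_s$. ■

**Updating a Block** Normalize each factor so that $\ell_j(u_j)=1$. A tabular block stores $u_j$. A determinantal or Pfaffian block stores only the $2m\times2m$ matrix of the form
$$\Gamma(\xi,\eta)=\ell_j(u_j\,\xi\,\eta),\qquad \xi,\eta\in W,$$
where $\ell_j$ is extended by zero to the remaining subsets. By Lemma 3.3, each nonscalar feature of the block is a product $\phi\psi$ with $\phi,\psi\in W$. The probability that it holds is $\Gamma(\phi,\psi)$.

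**Lemma 3.4** *An action changes $\Gamma$ by a fixed linear map. A reading of the feature $\phi\psi$ with likelihood ratio $\theta$ changes it to*
$$\Gamma'(\xi,\eta)=\Gamma(\xi,\eta)+(\theta-1)\,\frac{\Gamma(\phi,\eta)\Gamma(\psi,\xi)-\Gamma(\phi,\xi)\Gamma(\psi,\eta)}{1+(\theta-1)\Gamma(\phi,\psi)}. \tag{2}$$

PROOF Let $g=g_j$ be as in Lemma 3.2(2), and let $Y$ be a bilinear that preserves $M_{\sigma(j)}$. By (F4), $gYg^{-1}$ is a bilinear on $M_j$. Then
$$\ell_{\sigma(j)}(ugY)=\ell_j(u\,gYg^{-1})$$
is linear in $\Gamma$. In a determinantal block, the remaining entries of $\Gamma$ belong to operators that change $|x|$, and they are always zero.

For readings we recall Wick's identity. Both $u$ and $\ell_j$ are pure. So there are $m$-dimensional subspaces $W_1,W_2\subseteq W$ with $uW_1=0$ and $\ell_j(\,\cdot\,W_2)=0$. Suppose $0\ne\xi\in W_1\cap W_2$, and choose $\eta$ with $\xi\eta+\eta\xi=1$. Then $\ell_j(u)=0$, which is false. Hence $W=W_1\oplus W_2$.

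Given $\xi_1,\dots,\xi_4\in W$, discard the $W_1$ part of $\xi_1$ and anticommute its $W_2$ part to the far right. With $\Gamma_{ab}=\Gamma(\xi_a,\xi_b)$, this gives
$$\ell_j(u\xi_1\xi_2\xi_3\xi_4)=\Gamma_{12}\Gamma_{34}-\Gamma_{13}\Gamma_{24}+\Gamma_{14}\Gamma_{23}.$$
Apply this identity to $\ell_j\big(u(I+(\theta-1)\phi\psi)\xi\eta\big)$ and divide by $1+(\theta-1)\Gamma(\phi,\psi)$. The result is (2). ■

Figure 2 collects the steps. It also handles exact observations of positive probability, which correspond to $\theta=0$ for a feature or its negation.

> **PROCEDURE Block-Filter**
> Input: A history, and an initial predictive state in $C$
> Output: The current probability of each feature
> 1. Store $u_j$ for each tabular block and $\Gamma_j$ for every other block.
> 2. **for** each event in the history
>    - (a) **if** it is an action, apply its linear map to the data of each block $j$, and store the result in block $\sigma(j)$.
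>    - (b) **if** it is a reading, update the block of its feature. Use Bayes' rule for $u_j$, or Equation (2) for $\Gamma_j$.
> 3. **return** $\ell_j(u_jF_i)$ or $\Gamma_j(\phi,\psi)$ for each feature.

*Figure 2: An exact filter for regular models.*

### 3.3 Classification, Lower Bound and Complexity

**Classification** Lemmas 3.2 and 3.3 together give the main result.

**Theorem 3.5** *In every regular model, $M$ is a tensor product of tabular, determinantal and Pfaffian blocks. Each feature acts on at most one block. Each action transforms the blocks independently and may permute them. The predictive states reachable from $\pi$ are Zariski dense in the normalized products $\bigotimes u_j$ with $u_j\in C_j$. In particular,*
$$N=\prod_j\dim M_j\qquad\text{and}\qquad d=\sum_jd_j,$$
*with $d_j$ as in Figure 1.*

The theorem also covers hidden Markov models in which every feature must be read after every action, provided that each has two readings with different finite, positive ratios. The quotient of two one-step matrices that differ in one reading is some $D_i(\theta)$ with $\theta\ne1$. So the group generated is the same.

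**Lower Bound** A *filter with $q$ statistics* assigns a point of $\mathbb R^q$ to each history, and has a *decoder* that recovers the predictive state from that point. We place no restriction on how the point is computed. Some restriction on the decoder is necessary, since one real number can encode a whole table.

**Theorem 3.6** *Consider a regular model and any prior.*

1. *Every filter with a rational decoder has at least $d$ statistics.*
2. *Suppose readings with all ratios $\theta>0$ are possible. Then the same bound holds for locally Lipschitz decoders. Moreover, recovering the predictive state within $\varepsilon$ after every history needs at least $d\log_2(1/\varepsilon)-O(1)$ bits. The constant depends on the model, the prior and the norm.*

PROOF (1) Let $\mu$ be the prior. The Zariski closure of the states reachable from $\mu$ contains $\pi=\lim\mu P_*^t$. Updates are rational maps, so it also contains every state reachable from $\pi$. Its dimension is thus at least $d$. A rational image of $\mathbb R^q$ has dimension at most $q$.

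(2) It suffices to find a $d$-dimensional manifold of reachable states. Let $\mathfrak n$ be the span of the operators $gF_ig^{-1}$ with $g\in H$. It is an ideal of $\mathfrak h$. By the proof of Lemma 3.2(4), it contains every $\mathfrak s_j$.

Histories are dense in $H$ up to scalars. So for any fixed history $h$, the operators $(hg)F_i(hg)^{-1}$ span $\mathfrak n$ as $g$ ranges over histories and $i$ over features. We can therefore extend a history repeatedly, until it has prefixes $h_1,\dots,h_e$ for which suitable operators $h_bF_{i_b}h_b^{-1}$ span $\mathfrak n$. Call the whole history $h$.

Insert the reading $D_{i_b}(\exp t_b)$ after $h_b$, for each $b$. Starting from $\pi$, the derivatives of the unnormalized posterior at $t=0$ span $\pi\mathfrak n h$. Together with $\pi h$, they span the tangent space of $C$ at $\pi h$. The normalized map therefore has a real Jacobian of rank $d$. Its rank remains at least $d$ if we start from $\mu P_*^t$ with $t$ large.

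The reachable set thus contains a $d$-dimensional manifold. A locally Lipschitz image of $\mathbb R^q$ has Hausdorff dimension at most $q$, so $q\ge d$. The manifold also contains $\Omega(\varepsilon^{-d})$ points at mutual distance more than $2\varepsilon$, which gives the bound on bits. ■

**Complexity** A tabular block has $N_j\le d_j+2$, and every other block has $m\le d_j$. Lemma 3.4 therefore gives the following.

**Corollary 3.7** *For a regular model started at $\pi$, or at any predictive state in $C$, Block-Filter is exact. It stores $O(d^2)$ complex numbers. Given the model's precomputed block maps, it uses $O(d^4)$ arithmetic operations per event.*

Thus, in a family of regular models started at equilibrium, a filter with polynomially many rationally decoded statistics exists if and only if the total size of the tables and of the site sets is polynomial. Whenever it exists, exact updates take polynomially many operations.

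## 4 Results for Planning Domains

The blocks of Section 3 live in an abstract space. We now describe them in terms of states and transitions. Call a regular model *fully sensed* if its features distinguish all states and $\pi$ has full support.

**Lemma 4.1** *In a fully sensed model, $\Omega=\prod_j\Omega_j$ and $M_j=\mathbb C^{\Omega_j}$. Each nonconstant feature depends on one factor, and $\ell_j$ sums coordinates. Every point mass lies in $C$, so Block-Filter applies to any known initial state.*

PROOF Products of the operators $F_i$ and $I-F_i$ give the projection onto each state. Hence $K=0$ and $M=\mathbb C^\Omega$, and the joint eigenspaces of the features are the lines of the point masses.

Each feature acts on at most one block. So the joint eigenspaces within each block are also lines, and their tensor products are the lines of the point masses. Label the lines of block $j$ by a set $\Omega_j$. Since $\ell$ equals $1$ on point masses, each line has a vector with $\ell_j=1$, and these vectors form the required basis.

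Finally, each point mass is a limit of normalized vectors $\pi\prod_iD_i(\theta^{\pm1})$ as $\theta\to\infty$. These lie in the closed cone $C$. ■

A *rate matrix* has nonnegative off-diagonal entries and zero row sums. Call a model *timed* if each action is $P_a=\exp(L_a)$ for a rate matrix $L_a$, and one of two conditions holds for it:

- $\exp(\tau L_a)$ is also an action for every $\tau>0$; or
- $L_a^2=-\gamma L_a$ for some $\gamma>0$.

In the second case, the powers of $P_a$ lie on the line $I+\mathbb CL_a$, and they are infinitely many unless $L_a=0$. In both cases, therefore, $L_a\in\mathfrak h$.

In a fully sensed, timed model, we can write $L_a=\sum_jL_{a,j}$ with $L_{a,j}\in\mathfrak s_j+\mathbb CI$. The equation $L_a\mathbf 1=0$ forces each $L_{a,j}$ to have constant row sums, which we shift to zero. The off-diagonal entries of $L_{a,j}$ are entries of $L_a$. So each $L_{a,j}$ is a rate matrix on $\Omega_j$, and the blocks evolve independently.

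**Definition 4.2** *A ring model has $m\ge5$ sites on a ring and satisfies the following.*

- *Its states are all even subsets, or all $k$-subsets for some $2\le k\le m-2$.*
- *Its nonconstant features have the form $x_s$ or $1-x_s$.*
- *Every transition $x\to x'$ toggles two neighboring sites $s,s+1$. Under action $a$ its rate is $\rho_a(s,x_s,x_{s+1})\,w(x')/w(x)$, where $\rho_a\ge0$, and $w>0$ does not depend on $a$.*
- *Under each action, the total rate of leaving $x$ is an affine function of $(x_1,\dots,x_m)$.*

**Theorem 4.3** *In a fully sensed, timed model, every non-tabular block is a ring model. Conversely, a fully sensed, timed ring model has $d\le m(m-1)/2$ on even subsets, and $d\le k(m-k)$ on $k$-subsets.*

PROOF Consider a non-tabular block. The subset basis consists of joint eigenvectors of the features. It is therefore a rescaling of the state basis, and we identify states with subsets.

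Each $L_{a,j}$ is a bilinear. Its diagonal is thus affine in $x$. Its off-diagonal part is a sum of *moves* $\beta\,\xi\eta$, where $\beta\ne0$ and $\xi,\eta$ add or remove two different sites. A move toggles its two sites at every state that shows one particular pattern on them. Different moves give different transitions. So in the state basis, a move that occurs has a positive entry at every state with its pattern. In the subset basis its entries are $\pm\beta$. Taking absolute values of the rescaling factors gives rates of the form $\rho\,w(x')/w(x)$.

Join two sites if a move of some action toggles them. This graph is connected. Otherwise the parity of $x$ on one component would be conserved, although the block contains states of both parities and all states are mutually reachable.

It remains to show that no site $s$ has three neighbors $t_1,t_2,t_3$. For a move $b=\beta\xi\eta$, define its reverse $\bar b=\beta^{-1}\eta^\dagger\xi^\dagger$. Its nonzero entries are $\bar b[x',x]=1/b[x,x']$. This relation survives any rescaling of the basis, so $\bar b$ is nonnegative in the state basis too.

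Choose an occurring move on each pair $\{s,t_i\}$. After reversing it if necessary, it has the form $b_i=\beta_ic_s\xi_i$, with $\xi_i$ acting at $t_i$. Then
$$b_1\bar b_2b_3=\frac{\beta_1\beta_3}{\beta_2}\;c_s\,\xi_1\,\xi_2^\dagger c_s^\dagger c_s\,\xi_3=-\,b_3\bar b_2b_1,$$
because $\xi_1$ and $\xi_3$ anticommute with each other and with the three operators between them. Both products are nonnegative matrices, so both vanish.

However, $b_1\bar b_2b_3$ has a positive entry at any state with the appropriate values on these four sites. Among even subsets such a state exists, because a fifth site can fix the parity. Among $k$-subsets the required values are $x_s=x_{t_2}=1$ and $x_{t_1}=x_{t_3}=0$, which is possible because $2\le k\le m-2$. This is a contradiction. The graph is therefore a path or a cycle, and we order the sites along it.

For the converse, rescale the basis by $w$, so that each pattern has a constant rate. A product of operators at neighboring sites has a constant sign. This includes the pair $\{m,1\}$, because the parity of $|x|$ is fixed. Each $L_a$ is therefore a bilinear, as is each feature. Histories then preserve the Pfaffian or determinantal cone, which contains the point masses. By Lemma 4.1 and the transitivity of $H^0$, the orbit of a point mass is $C\setminus\{0\}$. This gives the bound on $d$. ■

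Both non-tabular kinds occur for all the parameters in Figure 1.

- **Pfaffian.** The *lamps* domain is a timed ring model with $w=1$. Commutators with the features separate the four moves on each adjacent pair, and these generate $\mathfrak{so}_{2m}$. Hence $d=m(m-1)/2$.
- **Determinantal.** Let $B$ be the adjacency matrix of single hops between $k$-subsets of a path, and let $w$ be its positive eigenvector. Give each hop the rate $w(x')/w(x)$, sense every site, and allow all durations. The rate of leaving a state is constant, so this is a ring model of non-colliding walkers. Its hops generate $\mathfrak{sl}_m$, so $d=k(m-k)$.

We turn to STRIPS. A STRIPS action has a precondition and a consistent set of effect literals. It makes the literals true if the precondition holds, and otherwise does nothing.

**Theorem 4.4** *Consider a finite STRIPS domain in which each action succeeds with a fixed probability in $(0,1)$ and otherwise does nothing. Suppose that its states are mutually reachable and that its features are its fluents, each with a noisy sensor. Then all blocks are tabular, and*
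$$d\ge\sum_j(|\Omega_j|-2).$$
*In particular, $d\ge|\Omega|-2$ unless the domain is a product of independent domains on disjoint sets of fluents.*

PROOF The 0/1 matrix $G$ of a STRIPS action satisfies $G^2=G$. With success probability $p$, we have
$$P_a=I+p(G-I)=\exp\big(\gamma(G-I)\big),\qquad\gamma=-\ln(1-p).$$
So the model is invertible and timed. The product of all its action matrices is irreducible with a positive diagonal, so the model is ergodic and fully sensed.

Suppose some block is not tabular. By Theorem 4.3, it is a ring model. Call a site *visible* if some fluent equals $x_s$ or $1-x_s$. At most one site is invisible, since otherwise two states would differ only on invisible sites.

Fix an action. All its positive rates equal $\gamma$. So its rate of leaving $x$ within the block is $\gamma$ times the number of its moves whose pattern matches $x$. Write this count as a multilinear polynomial. The coefficient of $x_sx_{s+1}$ is $e-e'$, where $e$ counts the action's moves on that pair with pattern $00$ or $11$, and $e'$ counts those with pattern $01$ or $10$.

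Choose a state with $x_{s-1}\ne x_s$ and $x_{s+1}\ne x_{s+2}$. Toggling $\{s-1,s\}$, $\{s+1,s+2\}$, or both stays within the block. An affine function has zero mixed difference over these four states. Since $m\ge5$, the only ring edge between the two pairs is $\{s,s+1\}$. The mixed difference of the count is therefore $\pm(e-e')$, and so $e=e'$.

Hence, if the action toggles a pair at all, it does so from an equal pattern and from an unequal pattern. These patterns differ at one site, so the action changes that site in both directions. A STRIPS action never changes a fluent in both directions, so that site is invisible.

Every edge of the site graph thus contains the single invisible site. There are at most two such edges, and they cannot connect five sites. This contradiction proves the theorem. ■

The states of *tokens* do not form a product over disjoint sets of cells, so $d\ge\binom mk-2$ there. With $m=40$ and $k=20$, *tokens* needs more than $10^{11}$ statistics. *Lamps* has more states on the same 40 cells, yet its filter dimension is 780.

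The bound also applies to particle representations. Suppose every reachable belief is exactly a mixture of $q$ members of a rationally parameterized family with $b$ parameters. Then Theorem 3.6 gives $q(b+1)\ge d$. In a STRIPS domain of Theorem 4.4 that does not split, an exact mixture is therefore essentially as large as the table.

## 5 Conclusion and Future Work

We classified the exact filters of finite models with invertible transitions, an ergodic action sequence and noisy Boolean sensors. Beyond the minimal linear representation and one possible quadratic relation per block, compression comes only from independence, determinants and Pfaffians. In fully sensed, timed models, the last two require a one-dimensional arrangement of sites. In the STRIPS domains of Theorem 4.4, they do not occur at all.

Our lower bounds concern exact filters and the limit of high precision. They do not exclude a small filter that is accurate to a fixed tolerance, and so they leave room for sampling methods such as that of (Hajishirzi & Amir 2007).

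Three directions remain open. One is to determine which tabular blocks also resist approximation at a fixed tolerance. Another is to treat singular actions, such as perfect resets, and non-ergodic models, such as those with only deterministic 1:1 actions. A third is to combine the two approaches, by sampling only the action outcomes that break a determinantal or Pfaffian structure and filtering the rest with Equation (2).

## References

Amir, E., and Russell, S. 2003. Logical filtering. In *Proc. IJCAI*, 75–82.

Beneš, V. E. 1981. Exact finite-dimensional filters for certain diffusions with nonlinear drift. *Stochastics* 5.

Bourbaki, N. 2005. *Lie Groups and Lie Algebras, Chapters 7–9*. Springer.

Boyen, X., and Koller, D. 1998. Tractable inference for complex stochastic processes. In *Proc. UAI*.

Bravyi, S. 2005. Lagrangian representation for fermionic linear optics. *Quantum Information and Computation* 5.

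Bravyi, S.; Suchara, M.; and Vargo, A. 2014. Efficient algorithms for maximum likelihood decoding in the surface code. *Physical Review A* 90.

Brockett, R. W. 1981. Nonlinear systems and nonlinear estimation theory. In *Stochastic Systems: The Mathematics of Filtering and Identification and Applications*. Reidel.

Brod, D. J., and Childs, A. M. 2014. The computational power of matchgates and the XY interaction on arbitrary graphs. *Quantum Information and Computation* 14.

Chevalley, C. 1954. *The Algebraic Theory of Spinors*. Columbia University Press.

Deligne, P. 1979. Variétés de Shimura: interprétation modulaire, et techniques de construction de modèles canoniques. *Proc. Symposia in Pure Mathematics* 33(2).

Demazure, M. 1977. Automorphismes et déformations des variétés de Borel. *Inventiones Mathematicae* 39.

Felderhof, B. U. 1971. Spin relaxation of the Ising chain. *Reports on Mathematical Physics* 1.

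Fulton, W., and Harris, J. 1991. *Representation Theory: A First Course*. Springer.

Goldsheid, I. Ya., and Margulis, G. A. 1989. Lyapunov indices of a product of random matrices. *Russian Mathematical Surveys* 44(5).

Hajishirzi, H., and Amir, E. 2007. Stochastic filtering in a probabilistic action model. In *Proc. AAAI*.

Humphreys, J. E. 1972. *Introduction to Lie Algebras and Representation Theory*. Springer.

Karlin, S., and McGregor, J. 1959. Coincidence probabilities. *Pacific Journal of Mathematics* 9.

Lévine, J., and Pignié, G. 1986. Exact finite-dimensional filters for a class of nonlinear discrete-time systems. *Stochastics* 18.

Littman, M. L.; Sutton, R. S.; and Singh, S. 2001. Predictive representations of state. In *Proc. NIPS*.

Mitter, S. K. 1979. On the analogy between mathematical problems of non-linear filtering and quantum physics. *Ricerche di Automatica* 10.

Pfeffer, A. 2001. Sufficiency, separability and temporal probabilistic models. In *Proc. UAI*.

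Serre, J.-P. 1979. Groupes algébriques associés aux modules de Hodge–Tate. *Astérisque* 65.

Terhal, B. M., and DiVincenzo, D. P. 2002. Classical simulation of noninteracting-fermion quantum circuits. *Physical Review A* 65.

Valiant, L. G. 2002. Quantum circuits that can be simulated classically in polynomial time. *SIAM Journal on Computing* 31(4).

Wiersema, R.; Kökcü, E.; Kemper, A. F.; and Bakalov, B. N. 2024. Classification of dynamical Lie algebras of 2-local spin systems on linear, circular and fully connected topologies. *npj Quantum Information* 10.

Yau, S. S.-T. 2003. Complete classification of finite-dimensional estimation algebras of maximal rank. *International Journal of Control* 76(7).
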